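\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Rt}{\mathcal R}
\newcommand{\Risk}{\mathcal L_{N,p}}
\newcommand{\Lid}{L_{\mathrm{id}}}
\newcommand{\eps}{\varepsilon}

\title[A staircase of minimax rates for variance estimation]{A Staircase of Minimax Rates for Variance Function Estimation on the Sphere with a Bounded Mean and a Known Error Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of a Besov variance function in spherical regression when the standardized errors have a known sub-Gaussian law and the mean contains an arbitrary measurable component of amplitude at most $L$. The minimax exponent depends on the value of $L$, through the complex zeros of the moment generating function of the errors and their multiplicities. For every such law and every H\"older smoothness $\beta>0$, we identify the exact amplitude below which the classical exponent $\beta/(2\beta+d)$ is attainable and above which a power of the sample size is lost. Beyond it, we prove that the exponent equals $\beta/((4k-2)\beta+d)$ on explicitly defined, possibly empty, intervals of amplitudes, $k=2,3,\dots$, provided that $\beta>d(k-1)/(2k-1)$. For a class of laws that includes sums of $m$ independent identically distributed uniform variables, with or without a Gaussian component, this gives the whole phase diagram apart from the jump points: there are $m$ steps, after which no polynomial rate exists. Under a corresponding smoothness condition, which holds whenever $\beta\ge d/2$, the results cover all $L^p$ losses and both the regular and the sparse Besov regimes. The upper and lower bounds both rest on Pad\'e approximation.\\
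\textbf{Keywords:} Variance function estimation, Spherical data, Besov spaces, Minimax rate, Incidental parameters, Zeros of entire functions, Pad\'e approximation.\\
\textbf{2020 MSC:} 62G08, 62G20, 62C20, 30D15
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Noise maps in cosmology and geophysics have to be extracted from data that also contain an unknown signal. Part of that signal may vary on scales finer than the spacing of the observations, where it cannot be smoothed away. It is then natural to ask how large this unresolved part can be before it degrades the noise map, and what accuracy remains when it does.

The influence of the mean on variance estimation has mostly been measured through smoothness. This line of work goes back to Hall and Carroll \cite{HC}. Sharp rates in dimension one were obtained in \cite{WBCL} for fixed designs and in \cite{SGWH} for random designs, and adaptation was studied in \cite{CW}. For a constant variance under multivariate random designs, see \cite{AL,DMRW}. On the sphere, Durastanti and Shevchenko \cite{DS} consider independent sub-Gaussian errors and propose a needlet estimator whose rate is that of the rougher of the mean and the second moment. All these rates degenerate as the smoothness of the mean tends to zero.

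Without smoothness, each observation carries its own location parameter, as in the problem of Neyman and Scott \cite{NS}, but with no replication. Only the shape of the error law can then separate signal from noise. In convolution models with Gaussian or other exponentially smooth noise, the noise level can be recovered at logarithmic rates \cite{BM,Mat}. On the other hand, non-Gaussian noise is known to reduce the sensitivity of treatment effect estimators to nuisance functions \cite{JMS,MSZ}. To our knowledge, the dependence of the minimax exponent on the \emph{amplitude} of the mean has not been determined, even for a constant variance.

We work in the model of \cite{DS},
\begin{equation}\label{eq:model}
Y_i=g(X_i)+\sigma(X_i)\eps_i,\qquad X_i\in\Sd,\quad i=1,\dots,N,
\end{equation}
with target $V=\sigma^2$ and $s_0\le\sigma\le s_1$. Unlike \cite{DS}, we assume that the law of $\eps$ is known, and we allow $g$ to be a continuous function plus an arbitrary one bounded by $L$. The sub-Gaussian assumption, which serves in \cite{DS} to obtain concentration, has a structural role here. It makes $M(z)=\E e^{z\eps}$ an entire function of order at most two, which has zeros unless $\eps$ is Gaussian. These zeros reveal the scale of the noise, unless the local distribution of the values of $g$ has a moment generating function that vanishes at the same points. We call such a distribution a \emph{mask}, and its order records how much of each multiplicity it reproduces.

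For a $\beta$-H\"older variance, our results are as follows.
\begin{itemize}
\item For every sub-Gaussian law there is a critical amplitude $L_1\in[0,\infty]$. Below $L_1$ the exponent $\beta/(2\beta+d)$ is attainable, and above $L_1$ the exponent is at most $\beta/(3\beta+d)$. For unbounded errors, $L_1/s_0$ is the half-width of the narrowest mask of order one (Theorem~\ref{thm:main}(a)).
\item Suppose that $L$ allows a mask of order $k-1$ with connected support, but no mask of order $k$, and that $L$ is below the amplitude at which the scale ceases to be identifiable. If $\beta>d(k-1)/(2k-1)$, the minimax risk is
\[
N^{-\frac{\beta}{(4k-2)\beta+d}+o(1)}
\]
(Theorem~\ref{thm:main}(b)).
\item For sums of independent identically distributed uniform variables, and for many other laws, these intervals of amplitudes leave no gaps (Theorem~\ref{thm:stairs}).
\end{itemize}
For example, let $\eps$ have the triangular density on $[-2b,2b]$ and let $\sigma$ be constant. The exponent is $1/2$ for $0<L<bs_0$, it is $1/6$ for $bs_0<L<2bs_0$, and it is zero for $L>2bs_0$.

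Several ingredients have precedents. Moment restrictions that eliminate incidental parameters are the subject of functional differencing \cite{Bon}. Exponential polynomials attached to complex and multiple zeros have mean zero under every shift, a fact also used in \cite[Appendix B.7]{XFC}. Our estimator is defined by multiscale constraints, in the spirit of \cite{Nem}, and the lower bounds randomize the mean as in \cite{SGWH,WBCL}. The exponents $1/(4k-2)$ are familiar from finite mixtures \cite{HK}, where $k$ is tied to the number of components. Here the mixing law is nonparametric, and $k$ is selected by its width. The main work is to construct moment functions that detect a scale error at order exactly $2k-1$, and to move infinitely many zeros of a mask at once while keeping it a probability law of almost the same width.

\subsubsection*{Plan of the paper}
Section~\ref{sec:back} recalls the required facts on Besov spaces and entire functions, and defines masks. Section~\ref{sec:frame} describes the model and the estimator. The rates are stated in Section~\ref{sec:rates}, and all proofs are given in Section~\ref{sec:proofs}.

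\section{Background and preliminary results}\label{sec:back}

\subsubsection*{Notation}
Norms on $\Sd$ refer to the uniform probability measure. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the error law and on the parameters of the function classes, but not on $N$, $g$ or $V$. We write $a\simeq b$ if $a\lesssim b\lesssim a$. The moment generating function of a variable or law $W$ is $M_W$. For a compactly supported distribution $S$ on $\mathbb R$, we set $\widehat S(z)=\langle S,e^{z\,\cdot}\rangle$. For densities, $H^2(p_1,p_0)=\int(\sqrt{p_1}-\sqrt{p_0})^2$. Sums of random variables have independent terms.

\subsection{Besov spaces on the sphere}
Fix $1\le\mu,q\le\infty$ and $\beta>d/\mu$, and put $\beta'=\beta-d/\mu$. The space $B^\beta_{\mu,q}(\Sd)$ can be defined by needlet coefficients or, equivalently, by charts \cite{GM}. Its balls are bounded and equicontinuous. The H\"older--Zygmund scale is the case $\mu=q=\infty$.

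We cover $\Sd$ by the images of $[-1,1]^d$ under the two inverse stereographic projections. A \emph{window of side $h$} is the image of a closed dyadic subcube of side $h$. For a window $B$, let $b_B(f)$ be the error of best uniform approximation of $f$ on $B$ by polynomials of degree at most $\lfloor\beta\rfloor$ in the chart coordinates. Uniformly over a Besov ball,
\begin{equation}\label{eq:osc}
\Big(h^d\sum_{B\text{ of side }h}b_B(f)^\mu\Big)^{1/\mu}\lesssim h^\beta,
\qquad \max_{B\text{ of side }h} b_B(f)\lesssim h^{\beta'};
\end{equation}
see \cite[Theorem 3.5.1]{Tri}.

The restrictions of a Besov ball to a window of side $h$ have covering numbers, in the uniform norm, satisfying
\begin{equation}\label{eq:entropy}
\log\mathcal N(u)\lesssim u^{-1}+(h^{\beta'}/u)^{d/\beta},\qquad 0<u\le1.
\end{equation}
Indeed, apply a smooth cutoff in the chart, split the function smoothly at frequency $1/h$, and rescale the window to the unit cube. The low-frequency part is bounded in $C^d$ by Bernstein's inequality. The high-frequency part has $B^\beta_{\mu,\infty}$ norm $O(h^{\beta'})$. The unit balls of these two spaces have entropies $O(u^{-1})$ and $O(u^{-d/\beta})$; see \cite[Chapter 3]{ET}.

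\subsection{Zeros and masks}
Throughout, $\E\eps=0$, $\E\eps^2=1$, and $M(u)=\E e^{u\eps}\le e^{Cu^2}$ for real $u$. Hence $|M(z)|\le e^{C|z|^2}$ on $\mathbb C$. Let $\Z$ be the set of zeros of $M$, and let $m_\zeta$ be the multiplicity of $\zeta\in\Z$. The set $\Z$ is invariant under conjugation and does not contain $0$. Jensen's formula gives
\begin{equation}\label{eq:count}
\sum_{\zeta\in\Z,\ |\zeta|\le T}m_\zeta\lesssim T^2.
\end{equation}
By Hadamard's factorization theorem, $\Z$ is empty exactly when $\eps$ is Gaussian.

We use two further classical theorems. By Titchmarsh's theorem \cite{Tit}, if the support of $W$ has a convex hull of length $2A$, then $M_W$ has $(2A/\pi+o(1))T$ zeros in $|z|\le T$, counted with multiplicity. (The case of measures follows from that of densities by adding a uniform variable.) By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor}, an entire function bounded by $C(1+|z|)^Ce^{A|\operatorname{Re}z|}$ equals $\widehat S$ for a distribution $S$ supported in $[-A,A]$.

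\subsubsection*{Masks}
For an integer $k\ge0$, a bounded random variable $W$ is a \emph{mask of order $k$} if $M_W$ vanishes to order at least $\min(k,m_\zeta)$ at every $\zeta\in\Z$. This property is invariant under shifts of $W$. We call the mask \emph{solid} if one of the following holds:
\begin{itemize}
\item[(S1)] the support of $W$ is an interval, possibly a point;
\item[(S2)] in law, $\eps=\tau Z+\xi_1+\dots+\xi_m$ and $W=c+\xi_1+\dots+\xi_{\min(k,m)}$, where $Z$ is standard normal, $\tau\ge0$, $c\in\mathbb R$, and the $\xi_i$ are i.i.d.\ and bounded.
\end{itemize}
With the convention $\inf\emptyset=\infty$, define
\[
\varrho_k=\inf\{A:\text{ some mask of order $k$ takes its values in }[-A,A]\},
\]
and define $\varrho_k^+$ in the same way with solid masks. In particular, $\varrho_0=\varrho_0^+=0$.

Bounded errors present a second obstruction. Fix $0<s_0<s_1$. Let $\Lid$ be the infimum of those $L$ for which
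\begin{equation}\label{eq:nonid}
s\eps+W\overset{\mathrm{law}}{=}s'\eps+W'
\end{equation}
for some $s_0\le s<s'\le s_1$ and some $W,W'$, each supported in an interval of length $2L$. The \emph{critical amplitudes} are
\[
L_k=\min(s_0\varrho_k,\Lid),\qquad k\ge1.
\]

\begin{proposition}[Size of the critical amplitudes]\label{prop:radii}\leavevmode
\begin{itemize}
\item[(a)] If $\eps$ is Gaussian, then $\varrho_k^+=0$ for all $k$. Otherwise $L_1\ge\pi s_0/(2\min_{\Z}|\zeta|)>0$.
\item[(b)] If $\eps$ is unbounded, then $\Lid=\infty$.
\item[(c)] For every $k$,
\[
\limsup_{T\to\infty}\frac{\pi}{2T}\sum_{\zeta\in\Z,\ |\zeta|\le T}\min(k,m_\zeta)\le\varrho_k\le\varrho_k^+\le2\varrho_k.
\]
\end{itemize}
\end{proposition}

The next lemma contains the classical facts about Pad\'e approximation of $(1+x)^m$ that we need. Part (a) leads to the upper bounds and part (b) to the lower bounds.

\begin{lemma}[Pad\'e approximation]\label{lem:pade}\leavevmode
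\begin{itemize}
\item[(a)] For $1\le k\le m$, the matrix $\big(\binom{m}{l+i}\big)_{1\le l\le k,\ 0\le i<k}$ is invertible.
\item[(b)] Fix $j\ge0$. For every $m\ge1$ there are two lists $(\lambda_i)$ and $(\lambda_i')$ of $\min(j,m)$ complex numbers, each invariant under conjugation, such that
\begin{equation}\label{eq:power}
m+\sum_i\lambda_i^l=\sum_i(\lambda_i')^l,\qquad 1\le l\le2j.
\end{equation}
Their moduli are at most $Cm^C$, where $C$ depends only on $j$.
\end{itemize}
\end{lemma}

\section{Statistical framework and estimation procedure}\label{sec:frame}

\subsection{The stochastic model}
We observe \eqref{eq:model} under the following assumptions.
\begin{itemize}
\item The $X_i$ are i.i.d.\ with a density bounded above and below by positive constants. The estimator does not use this density.
\item The $\eps_i$ are independent copies of $\eps$, independent of the design. Their law is known and need not have a density.
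\item The variance belongs to
\[
\mathcal V=\{V:\ \|V\|_{B^\beta_{\mu,q}}\le R,\ s_0^2\le V\le s_1^2\},
\]
where $R$ is larger than the norm of the constant function $s_1^2$.
\item The mean belongs to
\[
\mathcal G_L=\{g\text{ Borel}:\ |g|\le G,\ |g(x)-g(x')|\le2L+\omega(d_{\Sd}(x,x'))\text{ for all }x,x'\}.
\]
Here $G\ge2L\ge0$, and $\omega\ge0$ is a fixed nondecreasing function with $\omega(0+)=0$.
\end{itemize}
The class $\mathcal G_L$ contains every Borel function bounded by $L$. For suitable $G$ and $\omega$, it also contains the sums of these functions with the elements of any given bounded equicontinuous family, such as the Besov balls of means used in \cite{DS}.

\subsection{The estimation procedure}
Fix $k\ge1$ with $L<L_k$, and put $r=2k-1$. We assume that
\begin{equation}\label{eq:smooth}
\beta-d/\mu>(2k-1)\,\beta\,(1-2\beta/d).
\end{equation}
This holds whenever $\beta\ge d/2$. For $\mu=\infty$ it reads $\beta>d(k-1)/(2k-1)$, which is no restriction if $k=1$. Choose dyadic numbers $h_1\le h_0$ and thresholds $\tau_h$ by
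\[
h_0\simeq\Big(\frac{\log N}{N}\Big)^{\frac1{2r\beta+d}},\qquad
h_1\simeq\Big(\frac{\log N}{N}\Big)^{\frac1{2r\beta'+d}},\qquad
\tau_h=\sqrt{\frac{\log N}{Nh^d}}.
\]
Let $\mathcal B$ be the family of windows with side in $[h_1/\log N,h_0]$. We write $\operatorname{av}_B$ for the average over the observations with $X_n\in B$, an empty average being zero.

\subsubsection*{Step 1: A pilot estimator}
The first step only localizes the problem.

\begin{lemma}[Uniform consistency]\label{lem:pilot}
If $L<\Lid$, then for every fixed $\eta>0$ there is an estimator $\bar\sigma$ such that $\|\bar\sigma-\sigma\|_\infty\le\eta$ with probability $1-O(N^{-1})$, uniformly over $\mathcal G_L\times\mathcal V$.
\end{lemma}

\subsubsection*{Step 2: Selection of finitely many zeros}
Fix $A$ with $L/s_0<A<\varrho_k$. The laws on $[-G/s_0,G/s_0]$ whose support has diameter at most $2A$ form a weakly compact set $\mathcal W$. None of them is a mask of order $k$, and each map $W\mapsto M_W^{(i)}(\zeta)$ is continuous. Hence there are $c_0>0$ and a finite set $\mathcal I$ of pairs $(\zeta,i)$, with $\zeta\in\Z$ and $0\le i<\min(k,m_\zeta)$, such that
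\begin{equation}\label{eq:unmasked}
\max_{(\zeta,i)\in\mathcal I}|M_W^{(i)}(\zeta)|\ge c_0\qquad\text{for all }W\in\mathcal W.
\end{equation}

\subsubsection*{Step 3: Moment functions}
Let $(\zeta,i)\in\mathcal I$ and $k'=\min(k,m_\zeta)$. Let $(\Gamma_{il})$ be the inverse of the matrix of Lemma~\ref{lem:pade}(a) with parameters $k'$ and $m_\zeta$. For $t>-1$, define
\[
\varphi_l(y)=\operatorname*{Res}_{z=\zeta}\frac{(z-\zeta)^{l-1}e^{zy}}{M(z)},\qquad
\psi_{\zeta,i}(t,y)=\frac{i!}{\zeta^{r}}\sum_{l=1}^{k'}\Gamma_{il}\Big(\frac{\zeta t}{1+t}\Big)^{r-i-l}\varphi_l(y).
\]
The exponents $r-i-l$ are nonnegative, and each $\varphi_l$ is a polynomial times $e^{\zeta y}$.

\begin{proposition}[Detection at order $2k-1$]\label{prop:moment}
For all $w\in\mathbb R$ and $t>-1$, we have $\E\psi_{\zeta,i}(t,w+\eps)=0$. Moreover, as $t\to0$, uniformly for bounded $w$,
\begin{equation}\label{eq:detect}
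\E\psi_{\zeta,i}\big(t,w+(1+t)\eps\big)=t^{r}\big(w^ie^{\zeta w}+O(|t|)\big).
\end{equation}
\end{proposition}

\subsubsection*{Step 4: The variance estimator}
For $\widetilde V=\tilde\sigma^2$ and $V^\circ=(\sigma^\circ)^2$ in $\mathcal V$, set
\[
U_B^{\zeta,i}(\widetilde V,V^\circ)=\operatorname{av}_B\,\psi_{\zeta,i}\Big(\frac{\sigma^\circ(X_n)}{\tilde\sigma(X_n)}-1,\ \frac{Y_n}{\tilde\sigma(X_n)}\Big).
\]
This statistic tests the candidate $\widetilde V$ against the competitor $V^\circ$. Call $\widetilde V\in\mathcal V$ \emph{feasible} if $\|\tilde\sigma-\bar\sigma\|_\infty\le\eta$ and
\[
|U_B^{\zeta,i}(\widetilde V,V^\circ)|\le K\tau_h
\]
for all $V^\circ\in\mathcal V$, $(\zeta,i)\in\mathcal I$ and $B\in\mathcal B$, where $h$ is the side of $B$. Here $\eta$ is a sufficiently small constant and $K$ a sufficiently large one. The estimator $\widehat V$ is any feasible function, or the constant $s_0^2$ if there is none. The feasible set is compact in the uniform norm, so the choice can be made measurably.

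\begin{proposition}[Uniform deviations]\label{prop:dev}
Assume \eqref{eq:smooth} and let $K$ be large enough. Uniformly over $\mathcal G_L\times\mathcal V$, with probability $1-O(N^{-1})$,
\[
\sup_{\widetilde V,V^\circ\in\mathcal V}\big|U_B^{\zeta,i}-\E[U_B^{\zeta,i}\mid X_1,\dots,X_N]\big|\le K\tau_h
\qquad\text{for all }B\in\mathcal B,\ (\zeta,i)\in\mathcal I.
\]
\end{proposition}

\section{Rates of convergence for variance estimation}\label{sec:rates}

For $1\le p\le\infty$ and $a>0$, define
\[
\Risk=\inf_{\widehat V}\sup_{g\in\mathcal G_L,\,V\in\mathcal V}\E\|\widehat V-V\|_p,
\qquad
\Rt(a)=\min\Big\{\frac{\beta}{a\beta+d},\ \frac{\beta'+d/p}{a\beta'+d}\Big\}.
\]
The first term is active in the regular regime $p\le\mu(a\beta+d)/d$, and the second in the sparse regime. The function $\Rt$ is continuous and decreases strictly to zero. Its value $\Rt(2)$ is the classical exponent for estimating a Besov function \cite{DJKP}.

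\subsection{Upper bounds}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $k\ge1$ and $0\le L<L_k$, and assume \eqref{eq:smooth}. Then, for $1\le p\le\infty$,
\[
\sup_{g\in\mathcal G_L,\,V\in\mathcal V}\E\|\widehat V-V\|_p\lesssim(\log N)^{1/p}\Big(\frac{N}{\log N}\Big)^{-\Rt(4k-2)}.
\]
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for all $\beta>d/\mu$ and $1\le p\le\infty$.
\begin{itemize}
\item[(a)] If $L>s_0\varrho_1$, then $\Risk\gtrsim N^{-\Rt(3)}$.
\item[(b)] If $k\ge1$ and $L>s_0\varrho_{k-1}^+$, then $\Risk\ge N^{-\Rt(4k-2)-o(1)}$.
\item[(c)] If $L>\Lid$, then $\Risk\gtrsim1$.
\end{itemize}
\end{theorem}

The proof has an algebraic part, in which a mask is deformed so as to absorb a change of scale, and an analytic part, which restores positivity.

\begin{lemma}[Deformation of a mask]\label{lem:deform}
Let $W$ be a mask of order $j\ge0$ with values in $[-A,A]$, and let $S_0=T_0$ be its law. There are real distributions $S_i,T_i$, $1\le i\le2j$, of total mass zero and supported in $[-A,A]$, such that for every $z\in\mathbb C$
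\begin{equation}\label{eq:deform}
M(e^tz)\sum_{i=0}^{2j}t^i\widehat S_i(z)=M(z)\sum_{i=0}^{2j}t^i\widehat T_i(z)+O(t^{2j+1}),\qquad t\to0.
\end{equation}
If $W$ is solid, they can be chosen with support in that of $W$.
\end{lemma}

\begin{lemma}[Close mixtures]\label{lem:hell}
Let $W$ be a mask with values in $[-A,A]$, and let $A'>A$. Assume either that
\begin{itemize}
\item[(a)] $W$ has order one and $a=3$, or that
\item[(b)] $W$ is solid of order $k-1$ and $4k-3<a<4k-2$.
\end{itemize}
Then, for small $t>0$, there are probability densities $f_t^0,f_t^1$ on $[-A',A']$, depending continuously on $t$, such that
\[
p_1(y)=\E f_t^1(y-e^t\eps)\quad\text{and}\quad p_0(y)=\E f_t^0(y-\eps)
\]
satisfy $H^2(p_1,p_0)\lesssim t^a$.
\end{lemma}

\subsection{The minimax exponent}

\begin{theorem}[Exact threshold and later steps]\label{thm:main}
Let $\eps$ have any known sub-Gaussian law, and let $1\le p\le\infty$.
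\begin{itemize}
\item[(a)] Assume \eqref{eq:smooth} for $k=1$, as is always the case for H\"older classes. Then
\[
\Risk=N^{-\Rt(2)+o(1)}\ \text{ if }0<L<L_1,\qquad \Risk\gtrsim N^{-\Rt(3)}\ \text{ if }L>L_1.
\]
\item[(b)] If $s_0\varrho_{k-1}^+<L<L_k$ and \eqref{eq:smooth} holds, then $\Risk=N^{-\Rt(4k-2)+o(1)}$.
\item[(c)] If $s_0\varrho_{k-1}^+<L<L_k$ and $\mathcal V$ is replaced by the set of constants in $[s_0^2,s_1^2]$, the minimax risk is $N^{-1/(4k-2)+o(1)}$.
\end{itemize}
\end{theorem}

\begin{theorem}[The full staircase]\label{thm:stairs}
Let $\eps=\tau Z+\xi_1+\dots+\xi_m$, where $Z$ is standard normal and the $\xi_i$ are i.i.d., with a support whose convex hull has length $2b\in(0,\infty)$. Suppose that all but finitely many zeros of $M_{\xi_1}$ are simple, and that either $\tau>0$ or $\xi_1$ is uniform on an interval. Then
\[
\varrho_k=\varrho_k^+=\min(k,m)\,b,\qquad L_k=s_0\varrho_k.
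\]
For $1\le k\le m$, under \eqref{eq:smooth},
\[
\Risk=N^{-\Rt(4k-2)+o(1)}\qquad\text{if }(k-1)b<L/s_0<kb.
\]
If $L/s_0>mb$, then $\Risk=N^{-o(1)}$.
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
$L/(bs_0)$ & $(0,1)$ & $(1,2)$ & $\cdots$ & $(m-1,m)$\\
\midrule
H\"older variance, $\beta\ge d/2$ & $\dfrac{\beta}{2\beta+d}$ & $\dfrac{\beta}{6\beta+d}$ & $\cdots$ & $\dfrac{\beta}{(4m-2)\beta+d}$\\[3mm]
Constant variance & $1/2$ & $1/6$ & $\cdots$ & $1/(4m-2)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Minimax exponents for the laws of Theorem~\ref{thm:stairs}.}
\end{table}

\begin{remark}[Origin of the second step]
Let $\eps$ be the sum of two i.i.d.\ uniform variables, and let the values of the mean be uniformly distributed as well. An observation is then a sum of three uniform variables, two of which have the same width. Relative to a common width, the triples of log-widths $(t,t,-t/2)$ and $(0,0,3t/2)$ have the same sum and the same sum of squares. The two moment generating functions therefore differ by $O(t^3)$, while the noise levels differ by order $t$. This is \eqref{eq:power} with $m=2$ and $j=1$.
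\end{remark}

\begin{remark}[One step, or infinitely many]
Let $\eps$ be a nontrivial mixture of two centered normal laws with different variances. The zeros of $M$ solve $z^2=c+c'\mathrm i(2n+1)$, $n\in\mathbb Z$, with $c'\neq0$, so their number grows like $T^2$. Proposition~\ref{prop:radii} gives $L_1=\infty$: for such errors, however close to normal, no bounded mean changes the H\"older exponent.

In contrast, let $\eps=\tau Z+\sum_{m\ge1}b_m(U_{m,1}+\dots+U_{m,m})$, where $\tau>0$, the $U_{m,i}$ are uniform on $[-1,1]$, the $b_m>0$ are pairwise incommensurable, and $\sum mb_m<\infty$. Keeping $\min(k,m)$ terms of each group gives a mask of type (S1). Proposition~\ref{prop:radii}(c) then shows that $\varrho_k=\varrho_k^+=\sum_m\min(k,m)b_m$. This sequence increases strictly, so every step occurs for this one law.
\end{remark}

\begin{remark}[Scope]
We do not determine the exponent at the jump points, or for $\varrho_k<L/s_0<\varrho_k^+$ when these radii differ. The latter gap does not affect the location of the first threshold. Matching upper bounds are proved only under \eqref{eq:smooth}. The estimator uses the error law and the parameters of the classes, and we make no claim about its computational cost.
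\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:radii}]
(a) In the Gaussian case, $W=0$ is a solid mask of every order. Otherwise let $\zeta$ be a zero of least modulus. If $|W-c|\le A$ and $A|z|<\pi/2$, then $\operatorname{Re}e^{z(W-c)}>0$, so $M_W(z)\ne0$. This gives $\varrho_1\ge\pi/(2|\zeta|)$. Under \eqref{eq:nonid}, we have $M(sz)M_W(z)=M(s'z)M_{W'}(z)$. At $z=\zeta/s'$ the right side vanishes and $M(sz)$ does not. Hence $M_W(\zeta/s')=0$, and $L\ge\pi s'/(2|\zeta|)$.

(b) Under \eqref{eq:nonid}, $\log M(u)\le\log M(us/s')+C|u|$ for real $u$. Iteration gives $\log M(u)\le C'|u|$, so $\eps$ is bounded.

(c) The first inequality follows from Titchmarsh's theorem, and the second is trivial. For the third, add a uniform variable on $[-A,A]$ to a mask with values in $[-A,A]$. The sum is a mask of the same order, and its support is an interval.
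\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pade}]
(a) For $Q(x)=\sum_{i<k}c_ix^{k-1-i}$, the matrix sends $(c_i)$ to the coefficients of $x^k,\dots,x^{2k-1}$ in $(1+x)^mQ(x)$. Suppose that these vanish. Then the $k$-th derivative of $(1+x)^mQ$ is $O(x^k)$. It also has the form $(1+x)^{m-k}\widetilde Q$ with $\deg\widetilde Q<k$, so it is zero. Thus $(1+x)^mQ$ has degree less than $k\le m$, which forces $Q=0$.

(b) There is nothing to prove if $j=0$. If $m\le j$, take $\lambda_i=0$ and $\lambda_i'=1$. If $m>j\ge1$, part (a) with $k=j$ yields real polynomials $Q$ and $P$, with $\deg Q<j$ and $\deg P\le j$, such that
\[
(1+x)^m(1+xQ(x))=P(x)+O(x^{2j+1}).
\]
The determinant of the system is a nonzero integer. By Cramer's rule, the coefficients are therefore bounded polynomially in $m$. Write $1+xQ=\prod_{i\le j}(1+\lambda_ix)$ and $P=\prod_{i\le j}(1+\lambda_i'x)$. The numbers $-\lambda_i$ and $-\lambda_i'$ are roots of monic polynomials with these coefficients, so they are polynomially bounded too. Taking logarithms in the display and comparing coefficients gives \eqref{eq:power}.
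\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Fix $L<L'<\Lid$. Let $\mathcal W'$ be the compact set of laws on $[-G,G]$ whose support has diameter at most $2L'$, and let $\phi_{s,W}$ be the characteristic function of $s\eps+W$. By the definition of $\Lid$ and compactness, there are a finite set $F\subset\mathbb R$ and $c>0$ such that
\[
\max_F|\phi_{s,W}-\phi_{s',W'}|\ge c
\]
whenever $W,W'\in\mathcal W'$, $s,s'\in[s_0,s_1]$ and $|s-s'|\ge\eta/2$.

Partition $\Sd$ into finitely many cells of positive measure and small fixed diameter. On each cell, let $(\bar\sigma,\bar W)$ minimize over $[s_0,s_1]\times\mathcal W'$ the maximal distance on $F$ between $\phi_{s,W}$ and the empirical characteristic function of the responses in the cell.

Let $x$ be a point of the cell, and let $W$ have the empirical law of the values $g(X_n)$ in it. If the diameter is small enough, then $W\in\mathcal W'$ and $\sigma$ oscillates by at most $\eta/2$ on the cell. Moreover, the conditional mean of the empirical characteristic function is within $c/6$ of $\phi_{\sigma(x),W}$ on $F$. By Hoeffding's inequality, its fluctuation is at most $c/6$ outside an event of exponentially small probability. Then $\max_F|\phi_{\bar\sigma,\bar W}-\phi_{\sigma(x),W}|\le2c/3$, so $|\bar\sigma-\sigma(x)|<\eta/2$.
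\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Write the residue as an integral over a small circle around $\zeta$. Fubini's theorem gives
\begin{equation}\label{eq:res}
\E\varphi_l(w+(1+t)\eps)=\operatorname*{Res}_{z=\zeta}\,(z-\zeta)^{l-1}e^{zw}\frac{M((1+t)z)}{M(z)}.
\end{equation}
For $t=0$ this vanishes, which proves the first assertion.

Put $m=m_\zeta$, $M(z)=(z-\zeta)^mM_0(z)$ and $\theta=\zeta t/(1+t)$. Since $(1+t)z-\zeta=(1+t)(z-\zeta+\theta)$, we have near $\zeta$
\[
e^{zw}\frac{M((1+t)z)}{M(z)}=\Big(1+\frac{\theta}{z-\zeta}\Big)^m\sum_{n\ge0}c_n(z-\zeta)^n,
\]
where the series is the Taylor expansion of $e^{zw}(1+t)^mM_0((1+t)z)/M_0(z)$. In particular, $c_n=w^ne^{\zeta w}/n!+O(|t|)$ for $n\le m$. Hence \eqref{eq:res} equals
\[
\sum_{n\ge0}\binom m{l+n}\theta^{l+n}c_n
=\theta^l\Big(\sum_{n<k'}\binom m{l+n}\theta^nc_n+O(|\theta|^{k'})\Big).
\]
Multiply by $\Gamma_{il}\theta^{r-i-l}$ and sum over $l$. The result is
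\[
\theta^{r-i}\big(\theta^ic_i+O(|\theta|^{k'})\big)=\theta^r\big(c_i+O(|\theta|)\big),
\]
because $i<k'$. Since $\theta=\zeta t(1+O(|t|))$, this proves \eqref{eq:detect}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
There are $O(N)$ windows in $\mathcal B$, and all satisfy $n_h:=Nh^d\ge N^c$ for some $c>0$ and all large $N$. By Chernoff's bound, with probability $1-O(N^{-1})$ each contains at least $c'n_h$ design points. We condition on such a design, fix $B$ and $(\zeta,i)$, and treat real and imaginary parts separately.

Each summand is bounded by $Ce^{C|\eps_n|}$. It is Lipschitz in $(\widetilde V(X_n),V^\circ(X_n))$ with a constant of the same form. Multiply it by $\mathbf 1\{|\eps_n|\le C_1\sqrt{\log N}\}$, with $C_1$ large. This changes no summand outside one event of probability $O(N^{-1})$, and it changes the expectations by $O(N^{-1})$. Let $\Xi$ be the supremum of the absolute centered truncated averages.

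The envelope $Ce^{C|\eps|}$ has a finite second moment. Symmetrization, Dudley's bound and \eqref{eq:entropy} therefore give
\[
\E\,\Xi\lesssim n_h^{-1/2}\Big(1+\int_{n_h^{-1/2}}^1(h^{\beta'}/u)^{d/(2\beta)}\,\mathrm du\Big).
\]
The integral is bounded if $\beta>d/2$, and it is $O(h^{\beta'}\log N)=o(1)$ if $\beta=d/2$. If $\beta<d/2$, it is at most
\[
C\big(h^{\beta'}n_h^{1/2-\beta/d}\big)^{d/(2\beta)}.
\]
This expression increases with $h$. At $h=h_0$ we have $n_h\simeq h_0^{-2r\beta}\log N$, so it tends to zero by \eqref{eq:smooth}. Thus $\E\,\Xi\lesssim n_h^{-1/2}$ in all cases.

The truncated summands have bounded variances and are bounded by $N^{o(1)}$. Talagrand's inequality for independent, not necessarily identically distributed, variables \cite{KR} gives, with probability $1-O(N^{-2})$,
\[
\Xi\lesssim\E\,\Xi+\sqrt{\frac{\log N}{n_h}}+\frac{N^{o(1)}}{n_h}\lesssim\tau_h.
\]
A union bound completes the proof.
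\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on the events of Lemma~\ref{lem:pilot} and Proposition~\ref{prop:dev}. Their complements contribute $O(N^{-1})$ to the risk. By the first assertion of Proposition~\ref{prop:moment}, the true $V$ is feasible, and hence so is $\widehat V=\hat\sigma^2$. Set
\[
\Delta=V-\widehat V,\qquad t=\frac{\sigma}{\hat\sigma}-1=\frac{\Delta}{\hat\sigma(\sigma+\hat\sigma)},\qquad w=\frac g{\hat\sigma},\qquad \delta_h=\tau_h^{1/r}.
\]
Then $|t|\le2\eta/s_0$. The deviation bound is uniform, so it applies to the pair $(\widehat V,V)$. Together with feasibility and \eqref{eq:detect}, it gives
\begin{equation}\label{eq:key}
\Big|\operatorname{av}_B\,t(X_n)^r\big(w(X_n)^ie^{\zeta w(X_n)}+O(\eta)\big)\Big|\le2K\tau_h
\end{equation}
for all $B\in\mathcal B$ and $(\zeta,i)\in\mathcal I$.

\smallskip\noindent\textit{Windows on which the error is nearly constant.}
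Let $\gamma>0$ be a small constant. Suppose that $|\Delta-\Delta_0|\le\gamma|\Delta_0|$ on a window $B\in\mathcal B$ of side $h$, for some number $\Delta_0$. The class $\mathcal V$ is equicontinuous and $h\le h_0\to0$. Hence, for large $N$, we have $t=t_0(1+O(\gamma))$ on $B$, with $|t_0|\simeq|\Delta_0|$.

For the same reason, the oscillation of $w$ on $B$ is at most $2L/s_0+o(1)\le2A$. The empirical law $W$ of the values $w(X_n)$ in $B$ thus belongs to $\mathcal W$, and \eqref{eq:key} becomes
\[
|t_0|^r\,\big|M_W^{(i)}(\zeta)+O(\gamma+\eta)\big|\le2K\tau_h.
\]
The implied constant does not depend on $\gamma$ or $\eta$. Fix both so small that the error term is at most $c_0/2$. By \eqref{eq:unmasked},
\begin{equation}\label{eq:flat}
|\Delta_0|\lesssim\delta_h.
\end{equation}

\smallskip\noindent\textit{General windows.}
We claim that every window $B$ of side $h\in[h_1,h_0]$ satisfies
\begin{equation}\label{eq:local}
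\sup_B|\Delta|\lesssim b_B(\Delta)+\delta_h.
\end{equation}
Let $P$ be a best polynomial approximation of $\Delta$ on $B$, and let $\Delta_0=P(x_*)$, where $x_*$ maximizes $|P|$ on $B$. Then $\sup_B|\Delta|\le|\Delta_0|+b_B(\Delta)$, so the claim is clear if $b_B(\Delta)\ge\gamma|\Delta_0|/2$.

Otherwise, use $|\nabla P|\lesssim|\Delta_0|/h$ on $B$. For a fixed integer $j_0$, we have $|P-\Delta_0|\le\gamma|\Delta_0|/2$ on a subwindow of side $2^{-j_0}h$ containing $x_*$. This subwindow belongs to $\mathcal B$ for large $N$, and $|\Delta-\Delta_0|\le\gamma|\Delta_0|$ on it. Now \eqref{eq:flat} gives \eqref{eq:local}.

\smallskip\noindent\textit{Regular and sparse regimes.}
The function $\Delta$ has Besov norm at most $2R$. Also $\delta_{h_0}\simeq h_0^\beta$ and $\delta_{h_1}\simeq h_1^{\beta'}$. By \eqref{eq:osc}, $b_B(\Delta)\le C_2\delta_{h_1}$ for all windows of side $h_1$. Hence $\|\Delta\|_\infty\lesssim\delta_{h_1}$, which settles the cases $p=\infty$ and $\mu=\infty$.

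In the remaining cases we work in each chart. Let $h(x)$ be the largest dyadic $h\in[h_1,h_0]$ such that the window of side $h$ containing $x$ satisfies $b_B(\Delta)\le C_2\delta_h$. Then $|\Delta(x)|\lesssim\delta_{h(x)}$. For $h<h_0$, Markov's inequality and \eqref{eq:osc} at scale $2h$ show that $\{h(x)=h\}$ has measure $O((h^\beta/\delta_h)^\mu)$. Therefore
\[
\|\Delta\|_p^p\lesssim\delta_{h_0}^p+\sum_{h_1\le h<h_0}\delta_h^{p-\mu}h^{\beta\mu}
\lesssim(\log N)\max\big(h_0^{\beta p},\,h_1^{\beta'p+d}\big),
\]
since the summands form a geometric progression. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deform}]
We may assume $j\ge1$. For each $\zeta\in\Z$, take the lists of Lemma~\ref{lem:pade}(b) with $m=m_\zeta$, and put $\alpha_{l,\zeta}=\sum_i\lambda_i^l$. By \eqref{eq:count}, $|\alpha_{l,\zeta}|+m_\zeta\lesssim|\zeta|^{C_3}$ for $l\le2j$, with $C_3$ depending only on $j$.

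Choose an integer $J\ge C_3+8j+2$, and let $E(v)=(1-v)\exp(v+\dots+v^J/J)$. By Hadamard's theorem,
\[
M(z)=e^{P_0(z)}\prod_{\zeta\in\Z}E(z/\zeta)^{m_\zeta}
\]
for a real polynomial $P_0$. Let $\Lambda_l=(v\,\partial_v)^l\log E$. Since $\Lambda_1(v)=-v^{J+1}/(1-v)$, induction gives
\begin{equation}\label{eq:Lambda}
|\Lambda_l(v)|\lesssim|v|^{J+1}(1+|v|)^{l-1}|1-v|^{-l}.
\end{equation}
For $z\notin\Z$, define
\begin{align*}
\mathcal S(t,z)&=M_W(z)\exp\Big(\sum_{\zeta}\sum_{l=1}^{2j}\frac{t^l}{l!}\,\alpha_{l,\zeta}\,\Lambda_l(z/\zeta)\Big),\\
\mathcal T(t,z)&=M_W(z)\exp\Big(P_0(e^tz)-P_0(z)+\sum_{\zeta}\sum_{l=1}^{2j}\frac{t^l}{l!}\,(\alpha_{l,\zeta}+m_\zeta)\,\Lambda_l(z/\zeta)\Big).
\end{align*}
The series converge locally uniformly, by \eqref{eq:count} and \eqref{eq:Lambda}. Expanding $\log M(e^tz)$ in $t$ gives
\[
M(e^tz)\,\mathcal S(t,z)=M(z)\,\mathcal T(t,z)+O(t^{2j+1}).
\]
Let $F(z)$ be the coefficient of $t^i$ in $\mathcal S$ or $\mathcal T$, with $1\le i\le2j$. We show that it is the transform of a distribution of the required kind.

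\smallskip\noindent\textit{The function $F$ is entire.}
Modulo $t^{2j+1}$, the factor of $\mathcal S$ that belongs to a given $\zeta$ equals
\[
\prod_{n=1}^{\min(j,m_\zeta)}\frac{E(e^{\lambda_nt}z/\zeta)}{E(z/\zeta)}.
\]
By \eqref{eq:power}, the same holds for $\mathcal T$ with $\lambda_n'$ in place of $\lambda_n$. Every Taylor coefficient in $t$ of such a product has a pole of order at most $\min(j,m_\zeta)$ at $\zeta$. The other factors are holomorphic there, and $M_W$ cancels the pole because $W$ is a mask of order $j$.

\smallskip\noindent\textit{Growth of $F$.}
Outside the discs $|z-\zeta|<|\zeta|^{-3}$, we have $|1-z/\zeta|\ge|\zeta|^{-4}$ for every $\zeta$. By \eqref{eq:Lambda} and the choice of $J$, the terms of the series are then $O((1+|z|)^C|\zeta|^{-3})$. Since $\sum|\zeta|^{-3}<\infty$,
\[
|F(z)|\lesssim(1+|z|)^Ce^{A|\operatorname{Re}z|}
\]
outside the discs. The diameters of the discs have a finite sum $D$. Every point is therefore the center of a circle of radius at most $D+1$ that meets no disc, and the maximum principle extends the bound to $\mathbb C$.

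By the Paley--Wiener--Schwartz theorem, $F$ is the transform of a distribution supported in $[-A,A]$. The distribution is real because $F(\bar z)=\overline{F(z)}$, and it has mass zero because $F(0)=0$. The identities between Taylor coefficients extend to $z\in\Z$ by continuity. This proves \eqref{eq:deform}.

\smallskip\noindent\textit{Solid masks.}
In case (S1), center the supporting interval, apply the above, and translate back. In case (S2), take the lists associated with $m$, and use instead
\[
\mathcal S=e^{cz}\prod_nM_{\xi_1}(e^{\lambda_nt}z),\qquad
\mathcal T=e^{cz+\tau^2z^2(e^{2t}-1)/2}\prod_nM_{\xi_1}(e^{\lambda_n't}z).
\]
Expanding $\log M_{\xi_1}(e^{\lambda t}z)$ in $t$ and using \eqref{eq:power} gives \eqref{eq:deform} again. Each Taylor coefficient is a sum of terms consisting of a polynomial, the factor $e^{cz}$, and a product of $\min(j,m)$ derivatives of $M_{\xi_1}$. Such a term is the transform of a distribution supported in the support of $W$. Reality and zero mass follow as before.
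\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
We shall use the elementary implication, for nonnegative numbers,
\begin{equation}\label{eq:elem}
|p_1-p_0|\le x+y\quad\Longrightarrow\quad(\sqrt{p_1}-\sqrt{p_0})^2\le\frac{4x^2}{p_0+p_1}+2y.
\end{equation}
It holds because the left side of the conclusion is bounded both by $|p_1-p_0|$ and by $(p_1-p_0)^2/(p_0+p_1)$.

\smallskip\noindent\textit{A remainder bound.}
Put $n=2$ in case (a) and $n=2k-1$ in case (b), and take $S_i,T_i$ from Lemma~\ref{lem:deform}. For a smooth compactly supported probability density $u$, define
\[
v_t^1=\sum_{i<n}t^iS_i*u,\qquad v_t^0=\sum_{i<n}t^iT_i*u,\qquad
D_t(y)=\E v_t^1(y-e^t\eps)-\E v_t^0(y-\eps).
\]
The functions $v_t^1,v_t^0$ are smooth and have integral one, but they may be negative. Let $\Sigma$ be a fixed compact set containing their supports, and let $\kappa$ be a continuous probability density that is positive on $\Sigma$. We claim that $|D_t|\le D'+D''$, where
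\begin{equation}\label{eq:rem}
\int\frac{D'(y)^2}{\E\kappa(y-\eps)}\,\mathrm dy\lesssim t^{2n},\qquad\int D''\lesssim t^{2n}.
\end{equation}

The map $t\mapsto D_t\in L^1$ is smooth, since $\eps$ has moments of all orders. Its derivatives of order less than $n$ vanish at $t=0$, because their Fourier transforms vanish by \eqref{eq:deform}. The term containing $v_t^0$ is a polynomial in $t$ of degree less than $n$. Taylor's formula thus gives
\[
|D_t(y)|\lesssim t^{n-1}\int_0^t\E\big[(1+|\eps|)^n\mathbf 1_\Sigma(y-e^{t'}\eps)\big]\,\mathrm dt'.
\]
If $|\eps|\le t^{-1/2}$ and $t$ is small, the indicator is at most $C\kappa(y-\eps)$. This part is bounded by
\[
D'(y)=Ct^n\,\E[(1+|\eps|)^n\kappa(y-\eps)],
\]
which satisfies \eqref{eq:rem} by the Cauchy--Schwarz inequality. The remaining part $D''$ has integral at most $Ct^n\E[(1+|\eps|)^n\mathbf 1\{|\eps|>t^{-1/2}\}]\lesssim t^{2n}$. This proves the claim.

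\smallskip\noindent\textit{Case (a).}
Choose $u$ so that $\Sigma\subset(-A',A')$. Choose $\kappa$ supported in $[-A',A']$, with $\sqrt\kappa$ smooth. Set
\[
f_t^\iota=(1-\eta)v_t^\iota+\eta\kappa,\qquad \iota=0,1,\qquad\eta=C_4t.
\]
Since $v_t^\iota\ge-Ct\mathbf 1_\Sigma$, a large $C_4$ ensures $f_t^\iota\ge\eta\kappa/2$. With $K_t(y)=\E\kappa(y-e^t\eps)$, we obtain
\[
p_0+p_1\ge\tfrac\eta2(K_0+K_t),\qquad|p_1-p_0|\le D'+\eta|K_t-K_0|+D''.
\]
Joint convexity of $H^2$ gives
\[
\int\frac{(K_t-K_0)^2}{K_t+K_0}\le2H^2(K_t,K_0)\le2(e^t-1)^2\|(\sqrt\kappa)'\|_2^2.
\]
By \eqref{eq:elem} and \eqref{eq:rem}, $H^2(p_1,p_0)\lesssim t^4/\eta+\eta t^2+t^4\lesssim t^3$.

\smallskip\noindent\textit{Case (b).}
The density added to restore positivity must now be deformed as well, so we use several layers. Let $\gamma=2n-a\in(0,1)$ and $\eta=t^\gamma$, and fix an integer $J\ge2n/\gamma$. Take $0<e_0<\dots<e_J<A'-A$ and smooth probability densities $u_l$ that are positive exactly on $(-e_l,e_l)$.

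Let $v^\iota_{t,l}$ be the functions constructed from $u_l$, and let $\kappa_l=S_0*u_l$. Since $W$ is solid, $v_{t,l}^\iota$ is supported in $\operatorname{supp}W+[-e_l,e_l]$, where $\kappa_{l+1}$ is positive. Hence $|v^\iota_{t,l}-\kappa_l|\lesssim t\kappa_{l+1}$, and \eqref{eq:rem} holds for layer $l$ with $\kappa=\kappa_{l+1}$. Define
\[
f_t^\iota=c_t\Big(\sum_{l<J}\eta^lv_{t,l}^\iota+\eta^J\kappa_J\Big),\qquad c_t^{-1}=\sum_{l\le J}\eta^l.
\]
As $t/\eta\to0$, we have $f_t^\iota\ge\frac{c_t}2\sum_{l\le J}\eta^l\kappa_l$ for small $t$. In particular, these are probability densities, and $p_0(y)\gtrsim\eta^{l+1}\E\kappa_{l+1}(y-\eps)$ for every $l<J$. The last layer contributes at most $2\eta^J$ to $\|p_1-p_0\|_1$. By \eqref{eq:elem} and \eqref{eq:rem},
\[
H^2(p_1,p_0)\lesssim\sum_{l<J}\frac{\eta^{2l}t^{2n}}{\eta^{l+1}}+t^{2n}+\eta^J\lesssim t^{2n-\gamma}=t^a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
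For (a) and (b), choose $s\in(s_0,s_1)$ so close to $s_0$ that Lemma~\ref{lem:hell} applies with $A'=L/s$. We prove that $\Risk\gtrsim N^{-\Rt(a)}$. This gives (a), and (b) follows on letting $a\uparrow4k-2$.

\smallskip\noindent\textit{The hypotheses.}
Let $\chi_1,\dots,\chi_n$ be copies of a smooth bump with values in $[0,1]$, rescaled to disjoint windows of side $h$ in one chart. For $\theta\in\{0,1\}^n$, set
\[
V_\theta=s^2\Big(1+\delta\sum_j\theta_j\chi_j\Big),\qquad t(x)=\tfrac12\log\Big(1+\delta\sum_j\chi_j(x)\Big).
\]
The perturbation has Besov norm $O(\delta h^{-\beta}(nh^d)^{1/\mu})$. We use two choices of parameters, with $c>0$ small:
\[
\begin{array}{llll}
\text{regular:}& n\simeq h^{-d},&\delta=ch^\beta,&h\simeq N^{-1/(a\beta+d)};\\[1mm]
\text{sparse:}& n=1,&\delta=ch^{\beta'},&h\simeq N^{-1/(a\beta'+d)}.
\end{array}
\]
In both cases $V_\theta\in\mathcal V$ and $Nh^d\delta^a\lesssim c^a$.

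Partition $\Sd$ into finitely many cells of measure at most $N^{-3}$, and attach to each an independent uniform variable on $(0,1)$. Put $g(x)=0$ if $t(x)=0$. If $\chi_j(x)>0$, let $g(x)/s$ be the quantile function of $f^{\theta_j}_{t(x)}$, evaluated at the variable of the cell containing $x$. Every realization is a Borel function with $|g|\le L$, so this defines a prior on $\mathcal G_L$.

\smallskip\noindent\textit{Comparison of the hypotheses.}
Two design points share a cell with probability $O(N^{-1})$. Up to this error in total variation, the observations under the prior are i.i.d. Given $X=x$ with $\chi_j(x)>0$, the density of $Y/s$ is then $p_{\theta_j}$ from Lemma~\ref{lem:hell}, with $t=t(x)$. If $\theta$ and $\theta'$ differ in one coordinate, the squared Hellinger distance between the two product laws is $O(Nh^d\delta^a)$. For small $c$ and large $N$, the two mixtures are therefore at total variation distance at most $1/2$.

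In the regular case, Assouad's lemma \cite[Chapter 2]{Tsy} bounds the $L^1$ risk, and hence the $L^p$ risk, below by a multiple of $\delta nh^d\simeq N^{-\beta/(a\beta+d)}$. In the sparse case, the two-point bound gives a multiple of $\delta h^{d/p}\simeq N^{-(\beta'+d/p)/(a\beta'+d)}$. Together these give $\Risk\gtrsim N^{-\Rt(a)}$.

\smallskip\noindent\textit{Part (c).}
The variables $W,W'$ in \eqref{eq:nonid} have the same expectation. After subtracting it, both are bounded by $2L\le G$. Take $V=s^2$ or $V=s'^2$, and draw the values of $g$ independently over the cells from $W$ or $W'$, respectively. These means belong to $\mathcal G_L$, and the two mixtures are at total variation distance $O(N^{-1})$. The two-point bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) combines Theorems~\ref{thm:upper} and~\ref{thm:lower}(b). Since $\varrho_0^+=0$, its case $k=1$ is the first half of (a). If $L>L_1$, then Theorem~\ref{thm:lower}(a) or (c) applies, which gives the second half.

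For the upper bound in (c), apply Theorem~\ref{thm:upper} with $\mu=p=\infty$ and arbitrarily large $\beta$. For the lower bound, use the preceding construction with $n=1$, $\chi_1\equiv1$ and $\delta=cN^{-1/a}$, and let $a\uparrow4k-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
A suitable shift of $\xi_1+\dots+\xi_{\min(k,m)}$ is a solid mask of order $k$ bounded by $\min(k,m)b$. By Titchmarsh's theorem, $M_{\xi_1}$ has $(2b/\pi+o(1))T$ zeros in $|z|\le T$. All but finitely many of them are zeros of $M$ of multiplicity exactly $m$. Proposition~\ref{prop:radii}(c) now gives $\varrho_k=\varrho_k^+=\min(k,m)b$.

It remains to check that $\Lid\ge mbs_0$. If $\tau>0$, this follows from Proposition~\ref{prop:radii}(b). Otherwise $M(z)=(\sinh(bz)/(bz))^m$. Under \eqref{eq:nonid}, $M_W$ must vanish to order $m$ at $\mathrm i\pi n/(bs')$ for every integer $n$ with $ns/s'\notin\mathbb Z$. These integers have density one if $s/s'$ is irrational. If $s/s'$ has denominator $v$ in lowest terms, their density is $1-1/v\ge s/s'$. In both cases, Titchmarsh's theorem shows that the support of $W$ has diameter at least $2mbs\ge2mbs_0$.

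Thus $L_k=s_0\varrho_k$, and the rates for $k\le m$ follow from Theorem~\ref{thm:main}(b). If $L>mbs_0$, then Theorem~\ref{thm:lower}(b) applies for every $k$, and $\Rt(4k-2)\to0$.
\end{proof}

\end{document}
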